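# Bottlenecks and the control energy of damped edge dynamics with random weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The switchboard dynamics of Nepusz and Vicsek places state variables on the edges of a directed network, and a simple degree criterion identifies its driver nodes. The criterion does not say how much input energy these nodes must spend. We show that, when all edges are damped at a common rate exceeding the gain of the switching matrices, the energy is governed by a bottleneck ratio $\Phi$ that can be computed by minimum cuts. Consider any network with $m$ edges and any driver set meeting the criterion. The worst-case energy is at least exponential in $\Phi$ for all weights. For independent random weights with polynomially bounded densities, it is at most $\exp O((\Phi+1)\log^3 m)$ with probability at least $1-1/m$. The same cuts count the expensive directions at every energy scale, up to a factor of two in the count and the same logarithmic factor in the exponent. This upper bound fails for nodal dynamics, for which we prove a version with one additional parameter.

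---

Structural controllability reduces a question about a dynamical system to a question about a graph. If one choice of weights is controllable, then almost every choice is, so the driver nodes can be found without knowing the weights [1, 2]. Nepusz and Vicsek [3] applied this principle to a process on the edges of a network and found that the minimum driver set is essentially determined by the degrees. Later work has treated other switching matrices and the control of selected edges [4, 5].

A controllable system may nevertheless need enormous inputs [6]. For stable symmetric networks, Pasqualetti, Zampieri and Bullo [7] proved that the energy is at least exponential in the number of states per input, and Olshevsky [8] derived lower bounds from eigenvalue clustering. Distance from the inputs also matters [9]. Upper bounds are scarcer. The strategy of [7] drives all boundary nodes of a partition, and estimates for block Krylov matrices [10, 11] use a random input matrix in place of a prescribed driver set. Graph-theoretic results on the number of control steps [12, 13] concern ranks and give no energy bound.

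The practical question behind [3] is therefore whether the graph alone predicts the *cost* of control for most weights, as it predicts the possibility of control. We answer it affirmatively for the uniformly damped switchboard dynamics with independent random weights, up to a polylogarithmic factor in the exponent. No assumption is made on the degrees or the geometry of the network.

## 1. Control energy of the switchboard dynamics

Let $G=(V,E)$ be a directed network with $m\ge3$ edges. Write $e\to f$ when the head of $e$ is the tail of $f$. Each vertex $v$ has a real $d_v^+\times d_v^-$ switching matrix $M_v$. These blocks form an $m\times m$ matrix $W$, whose entry $w_{fe}$ is *free* if $e\to f$ and zero otherwise. Given a set $D$ of driver nodes, the dynamics is

$$\dot x=(W-\tau I)x+Hu, \tag{1}$$

where the columns of $H$ are the coordinate vectors $\mathbf 1_e$ of the edges with tail in $D$. We assume throughout that

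$$\|W\|\le 1<\tau .$$

A common damping rate does not affect controllability. Independently varying rates would change the driver count itself [14].

A vertex is *divergent* if $d_v^+>d_v^-$. A connected component with at least one edge is *balanced* if $d_v^+=d_v^-$ at all its vertices. We call $D$ *admissible* if it contains all divergent vertices and meets every balanced component. This is the criterion of [3].

The least energy $\int\|u\|^2dt$ needed to move from $0$ to $x$, with no limit on time, is $x^{\mathsf T}\Gamma^{-1}x$, where

$$\Gamma=\int_0^\infty e^{(W-\tau I)s}HH^{\mathsf T}e^{(W-\tau I)^{\mathsf T}s}\,ds .$$

The *energies* $\mathcal E_1\le\dots\le\mathcal E_m=\mathcal E_{\max}$ are the reciprocals of the eigenvalues of $\Gamma$, with $1/0=\infty$.

For $\beta\ge1$, we call $W$ *$\beta$-random* if its free entries are independent, each has a density bounded by $\beta$, and $\|W\|\le1$ almost surely. For example, the entries of $M_v$ may be uniform on $[0,(d_v^+d_v^-)^{-1/2}]$, with $\beta=m$. Our exponents depend on $\beta$ only through $\log\beta$, so they also cover very small random perturbations of arbitrary weights.

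## 2. Bottlenecks determine the energy scale

For a vertex set $A$, let $\operatorname{vol}(A)=\sum_{v\in A}d_v^+$, and let $\operatorname{in}(A)$ be the number of edges entering $A$ from outside. With the convention $0/0=0$, define

$$\Phi=\max_{A\subseteq V\setminus D}\frac{\operatorname{vol}(A)}{\operatorname{in}(A)},\qquad
\Delta(t)=\max_{A\subseteq V\setminus D}\big(\operatorname{vol}(A)-t\operatorname{in}(A)\big). \tag{2}$$

The *bottleneck ratio* $\Phi$ is the largest number of state variables per entering edge in an undriven region. To compute $\Delta(t)$, give every edge capacity $t$ and join each vertex $v$ to a new sink with capacity $d_v^+$. The minimum cut between $D$ and the sink is $m-\Delta(t)$, and $\Phi$ is the least $t\ge0$ with $\Delta(t)=0$.

The main result, Theorem 2 in the Appendix, states that every admissible driver set satisfies

$$2(\tau-1)(2\tau-1)^{2\Phi}\ \le\ \mathcal E_{\max}\ \le\ e^{C(\Phi+1)\Lambda},
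\qquad
\Lambda=\log m\left(\log^2m+\log\frac{\tau\beta}{\varepsilon}\right). \tag{3}$$

Here $C$ is an absolute constant. The lower bound holds for every $W$. The upper bound holds with probability at least $1-\varepsilon$ for $\beta$-random $W$. When $\tau$ is fixed and $\beta$ and $1/\varepsilon$ are polynomial in $m$, we have $\Lambda=O(\log^3m)$.

The theorem also describes the rest of the spectrum. With the same probability, for every integer $1\le t\le m$:

- at least $\Delta(t)$ energies are $2(\tau-1)(2\tau-1)^{2t+2}$ or larger;
- at most $2\Delta(t)$ energies exceed $e^{Ct\Lambda}$.

The lower bounds come from the known low-rank approximation argument [7, 15], applied behind a cut. The new content is the upper bound. The usual genericity argument does not yield it, because a determinant of order $m$ can hide one exceptionally small singular value.

We work instead with trajectories that begin and end at rest. Differentiating such a trajectory with respect to $w_{fe}$ shows how to cancel a disturbance at $f$ that is shaped like the signal on $e$. For random weights, the derivative is not much larger than the trajectory, edge by edge. A dimension count then shows that, in the absence of bottlenecks, half of the edges admit such a cancellation. The cancellable signals, viewed as polynomials, have no common approximate zero away from the origin, so they can be combined to cancel arbitrary disturbances at those frequencies. We discard these edges and repeat $O(\log m)$ times. The origin is handled last, using the block structure of $W$.

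## 3. Comparison with nodal dynamics

Only the last step uses the switchboard structure. For an arbitrary pattern of free entries, $\Phi$ and $\Delta$ have natural extensions (Appendix A.1). Let $\sigma$ be the $m$th singular value of $[W\ H]$. When $\Phi$ is finite and $W$ is $\beta$-random, Lemmas 1 and 2 and Theorem 1 give

$$2(\tau-1)\max\{(2\tau-1)^{2\Phi},\sigma^{-2}\}\le\mathcal E_{\max}\le
\exp\!\Big[C(\Phi+1)\log m\Big(\log^2m+\log\frac{\tau\beta}{\varepsilon\sigma}\Big)\Big]$$

with probability at least $1-\varepsilon$. For the switchboard dynamics, $\sigma$ is controlled by the individual blocks $M_v$, and $1/\sigma$ is polynomially bounded with high probability.

For nodal dynamics, $\sigma$ cannot be removed. Take driven nodes $a_1,\dots,a_r$ and undriven nodes $b_1,\dots,b_r$. Give $a_i\to b_i$ a weight uniform on $[1/8,1/4]$, and $a_{i-1}\to b_i$ a weight uniform on $[1/2,3/4]$. This system is controllable and has $\Phi=1$. However, the inverse of its bidiagonal weight matrix has a corner entry larger than $2^r$ in modulus. Hence $\sigma\le2^{-r}$ and $\mathcal E_{\max}\ge2(\tau-1)4^r$ for every realization.

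## 4. Results for model networks

**Balanced networks.** Suppose $G$ is connected and balanced, with conductance $\gamma>0$, so that $\operatorname{in}(A)\ge\gamma\min\{\operatorname{vol}(A),m-\operatorname{vol}(A)\}$ for all $A$. If $k\ge1$ edges are driven, then (2) gives

$$m/k-1\le\Phi\le m/(\gamma k).$$

A single driver suffices for controllability [3], but at bounded degree it needs energy exponential in $m$. When $\gamma$ is bounded below, every placement of $k$ driven edges gives $\log\mathcal E_{\max}=O(\Lambda m/k)$ with probability at least $1-\varepsilon$ for $\beta$-random weights.

**Randomly oriented sparse networks.** Orient the edges of a simple graph by fair coins, and assume that its subgraphs have bounded average degree. Lattices have this property, and so do sparse Erdős–Rényi graphs with high probability. Theorem 3 shows that the minimum driver set then has $\Phi=O(\log m)$ with probability at least $1-1/m$. For fixed $\tau$ and polynomial $\beta$, the energy is thus at most $\exp O(\log^4m)$ with high probability.

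**Trees.** Direct a complete binary tree of depth $d$ towards its root and drive the leaves. Then $\Phi\le1$, but the edges at the root are not reached in $d-1$ steps. Lemma 1 gives $\mathcal E_{\max}\ge2(\tau-1)(2\tau-1)^{2d-2}$. The factor $\Lambda$ in (3) therefore cannot be replaced by $o(\log m)$.

## 5. Driver nodes under an energy budget

Inequality (3) turns an energy budget into a covering problem. Let $1\le t\le m$ be an integer. Suppose that some driver set $D^*$, with any choice of weights, achieves $\mathcal E_{\max}\le2(\tau-1)(2\tau-1)^{2t}$.

Start with the divergent vertices, and repeatedly add the vertex that decreases $\Delta(t)$ the most, until $\Delta(t)=0$. This takes polynomial time and does not look at the weights. By Theorem 4, it selects at most $(1+\log m)|D^*|$ vertices. They control the network with energy at most $e^{Ct\Lambda}$, with probability at least $1-\varepsilon$ for $\beta$-random weights.

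## 6. Conclusions

For the uniformly damped switchboard dynamics with independent random weights, the degree criterion decides whether control is possible, and the cuts determine its cost up to logarithmic factors in the exponent. Both can be evaluated without measuring the weights.

The best factor in place of $\Lambda$ lies between $\log m$ and $\log^3m$, and we have not determined it. We have also not treated correlated weights, or the regime $\tau\le\|W\|$, in which signals need not decay.

# Appendices

## A. Energy bounds

All implied constants in this appendix are absolute.

### A.1 The Gramian and the controllability matrix

Until Theorem 2 we allow an arbitrary pattern. Thus $E$ is a set of $m\ge3$ state variables, and $e\to f$ means that $w_{fe}$ is free. The undriven variables form a set $U$, and the columns of $H$ are the $\mathbf 1_e$ with $e\notin U$. We keep the assumption $\|W\|\le1<\tau$. For $S\subseteq U$, put

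$$\partial S=\{e\notin S: e\to f\text{ for some }f\in S\},$$

$$\Phi=\max_{S\subseteq U}\frac{|S|}{|\partial S|},\qquad \Delta(t)=\max_{S\subseteq U}\big(|S|-t|\partial S|\big).$$

For switchboards this agrees with (2). If $A$ is the set of tails of $S$, then $|S|\le\operatorname{vol}(A)$ and $|\partial S|\ge\operatorname{in}(A)$. Conversely, the set $S$ of all edges with tail in $A$ has $|S|=\operatorname{vol}(A)$ and $|\partial S|\le\operatorname{in}(A)$.

Write $C_L=[H\ \ WH\ \cdots\ W^{L-1}H]$, let $s_i$ denote the $i$th largest singular value, and let $\sigma=s_m([W\ H])$.

**Lemma 1.**

*(a) If $L\ge0$ and $\operatorname{rank}C_L\le m-j$, then at least $j$ energies are at least $2(\tau-1)(2\tau-1)^{2L}$.*

*(b) For $L\ge1$, we have $\mathcal E_i\le L(2\tau+1)^{2L}/s_i(C_L)^2$.*

*(c) $\mathcal E_{\max}\ge2(\tau-1)/\sigma^2$.*

*Proof.* Put $N=2\tau I-W$, $\tilde W=N^{-1}W$ and $\tilde H=\sqrt{2\tau}N^{-1}H$. The Lyapunov equation for $\Gamma$ can be written as $N\Gamma N^{\mathsf T}-W\Gamma W^{\mathsf T}=2\tau HH^{\mathsf T}$. Since $\|N^{-1}\|\le(2\tau-1)^{-1}<1$,

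$$\Gamma=\sum_{j\ge0}\tilde W^j\tilde H\tilde H^{\mathsf T}(\tilde W^{\mathsf T})^j .$$

The first $L$ terms sum to $\tilde C_L\tilde C_L^{\mathsf T}$, where $\tilde C_L=[\tilde H\ \cdots\ \tilde W^{L-1}\tilde H]$. The remainder has norm at most $(2\tau-1)^{-2L}/(2(\tau-1))$. The blocks of $N^L\tilde C_L$ are $\sqrt{2\tau}\,W^jN^{L-1-j}H$, so $\operatorname{rank}\tilde C_L\le\operatorname{rank}C_L$. This proves (a).

Expanding $W^i=W^i((W+N)/2\tau)^{L-1-i}$ expresses $W^i$ through the matrices $W^jN^{L-1-j}$, with nonnegative coefficients of sum at most $1$. Hence $C_L=N^L\tilde C_LJ$ for a matrix $J$ with $\|J\|\le\sqrt L$. This proves (b).

For (c), take a unit vector $p$ with $\|W^{\mathsf T}p\|,\|H^{\mathsf T}p\|\le\sigma$. Then $\|H^{\mathsf T}e^{sW^{\mathsf T}}p\|\le\sigma e^s$, so $p^{\mathsf T}\Gamma p\le\sigma^2/(2(\tau-1))$. ∎

**Lemma 2.** *For every integer $t\ge0$, $\operatorname{rank}C_{t+1}\le m-\Delta(t)$.*

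*Proof.* The range of $C_{t+1}$ consists of the states $x(t+1)$ of the recursion $x(j+1)=Wx(j)+Hu(j)$ with $x(0)=0$. For $S\subseteq U$, the restriction of $x(t+1)$ to $S$ is a linear function of the $t|\partial S|$ values on $\partial S$ at times $1,\dots,t$. ∎

### A.2 Closed trajectories and regular weights

Fix an integer $1\le t\le m$ and a number $K\ge m^{50}$. Put

$$T=4t,\qquad n=mT,\qquad \delta=K^{-8t},\qquad h=K^{-5},\qquad \Omega=\{z\in\mathbb C:K^{-2}<|z|<K^2\}.$$

The norm of a polynomial, or of a vector of polynomials, is the Euclidean norm of its coefficients. For $S\subseteq U$, let $P_S(z)$ consist of the rows of $zI-W$ indexed by $S$.

**Definition 1 (Closed trajectories).** Let $\mathcal Z_S\subseteq\mathbb R^n$ be the space of vectors $x\in\mathbb R[z]^m$ of degree less than $T$ with $P_Sx=0$. Let $x^1,\dots,x^n$ be the orthogonal projections of the standard basis of $\mathbb R^n$ onto $\mathcal Z_S$. Their dependence on $S$ is suppressed.

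We have $\|x^i\|\le1$, and every $v\in\mathcal Z_S$ equals $\sum_iv_ix^i$, where the $v_i$ are its coefficients. Counting equations gives

$$\sum_i\|x^i\|^2=\dim\mathcal Z_S\ge mT-|S|(T+1). \tag{4}$$

The $x^i$ depend rationally on $W$. To see this, let $\mathcal A$ be the matrix of $x\mapsto P_Sx$, and let $\rho$ be its generic rank. Let $c_S(W)$ be the coefficient of $s^{n-\rho}$ in $\det(sI+\mathcal A^{\mathsf T}\mathcal A)$. It is a nonzero polynomial. Where $c_S\neq0$, the projection is $\lim_{s\to0}s(sI+\mathcal A^{\mathsf T}\mathcal A)^{-1}$. By Cramer's rule, its entries are quotients of polynomials of degree at most $2n$, with denominator $c_S$. Differentiating $P_Sx^i=0$ at such a point gives

$$P_S\,\frac{\partial x^i}{\partial w_{fe}}=x^i_e\,\mathbf 1_f\qquad(f\in S,\ e\to f). \tag{5}$$

**Definition 2 (Weak variables).** A variable $f\in S$ is *weak* if $\sum_i\|x_e^i\|^2<\delta^2$ for all $e\to f$. Let $S^-$ be the set of weak variables of $S$. Put $S_0=U$ and $S_{r+1}=S_r^-$ for $r<r_*=\lfloor\log_2m\rfloor+1$.

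**Definition 3 (Cancellable signals).** A real polynomial $q$ is *cancellable* at $f\in S$ if $P_Sy=q\mathbf 1_f$ for some $y\in\mathbb R[z]^m$ of degree less than $2T$ with $\|y\|\le1$. We call $y$ a *witness*. For $e\in E$, let $q_{S,f,e}$ have maximum norm among the cancellable polynomials that have a witness with $y_e=0$. Ties are broken lexicographically.

Every cancellable polynomial has degree at most $2T$ and norm at most $2$. The condition $y_e=0$ ensures that **$q_{S,f,e}$ does not depend on column $e$ of $W$**.

**Definition 4 (Regular weights).** Fix a square grid of mesh $h$ in $\mathbb C$. Let $w$ be a free entry in column $e$. The *test points* of $(S,w)$ are:

- the $T$th roots of unity;
- the grid points within distance $2h$ of a root of some nonzero $q_{S,f,e}$ with $f\in S$.

The matrix $W$ is *regular* if $c_S(W)\ne0$ for all $S\subseteq U$, and

$$\big|\partial_w\partial_z^jx_g^i(\zeta)\big|\le K\big|\partial_z^jx_g^i(\zeta)\big| \tag{6}$$

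for all $S\in\{S_0,\dots,S_{r_*}\}$, all free entries $w$, all test points $\zeta$ of $(S,w)$, and all $i\le n$, $g\in E$ and $0\le j<T$.

By Parseval's identity on the roots of unity, (6) implies

$$\|\partial_wx_g^i\|\le K\|x_g^i\|. \tag{7}$$

The sets $S_r$ depend on $W$, and a union bound over all subsets of $U$ would be too expensive. The next lemma uses the fact that few sets occur along any coordinate line.

**Lemma 3.** *A $\beta$-random matrix fails to be regular with probability at most $m^{O(\log m)}\beta/K$.*

*Proof.* Almost surely no $c_S$ vanishes. Fix a free entry $w$ and condition on all the others. Almost surely no $c_S$ vanishes identically on the resulting line.

For a fixed $S$, the set $S^-$ is determined by the signs of $m$ rational functions of $w$, each of degree $O(n)$. Outside finitely many points, it therefore takes $O(mn)$ values. By induction on $r$, again outside finitely many points, all of $S_0,\dots,S_{r_*}$ belong to a family of $m^{O(\log m)}$ sets. This family is determined by the conditioning.

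For each $S$ in the family, the pair $(S,w)$ has $O(mT)$ test points, and they do not depend on $w$. For each test point and each $i,g,j$, the function $F(w)=\partial_z^jx_g^i(\zeta)$ is either identically zero or rational with at most $4n$ zeros and poles. In the first case (6) is trivial. In the second,

$$F'/F=\sum_\alpha\pm(w-\alpha)^{-1},$$

summed over the zeros and poles with multiplicity. Thus (6) holds unless $w$ is within $4n/K$ of one of them, which has probability at most $32n^2\beta/K$. Sum over all these choices, and then over the at most $m^2$ free entries. ∎

### A.3 Most variables are not weak

**Lemma 4.** *If $W$ is regular and $S=S_r$, then $|S^-|\le\Delta(t)+|S|/2$.*

*Proof.* For a $T$th root of unity $\omega$, let $X$ be the $m\times n$ matrix with columns $x^i(\omega)/\sqrt T$. Then $\|X\|\le1$ and $P_S(\omega)X=0$. By Parseval's identity and (4), we can choose $\omega$ so that

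$$\|X\|_F^2\ge m-|S|-|S|/T .$$

Let $p$ be the number of singular values of $X$ that are at least $1/K$. Then $\|X\|_F^2\le p+m/K^2<p+1/T$. The lower bound above is a multiple of $1/T$, so

$$p\ge m-|S|-|S|/T. \tag{8}$$

Let $X_e$ be row $e$ of $X$, and put $\ell_e=\|X_e\|\le1$. For $\theta>0$ define

$$Q(\theta)=\{e\in E:\ell_e<\theta\},\qquad S(\theta)=\{f\in S:\ell_e<\theta\text{ for all }e\to f\}.$$

For $f\in S$ we have $\omega X_f=\sum_{e\to f}w_{fe}X_e$. Therefore

$$S(\theta)\cup\partial S(\theta)\subseteq Q(m\theta). \tag{9}$$

We claim that, for $\theta\le1$,

$$|Q(\theta/K^3)|\le|S(\theta)|+|S|/T. \tag{10}$$

Put $R=S\setminus S(\theta)$ and $Q=Q(\theta/K^3)$. For each $f\in R$, choose $e\to f$ with $\ell_e\ge\theta$, and set

$$y^f=\frac{\partial X}{\partial w_{fe}}\,\frac{X_e^*}{\ell_e^2}.$$

By (5), $P_S(\omega)y^f=\mathbf 1_f$. By (6), $|y^f_g|\le K\ell_g/\theta$ for every $g$. Let $Y$ be the matrix with columns $y^f$. Using a subscript $Q$ for restriction to the rows in $Q$, we have

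$$\|Y\|\le mK/\theta,\qquad\|Y_Q\|\le m/K^2,\qquad\|X_Q\|\le\sqrt m\,\theta/K^3 .$$

Consider the vectors $v=Xa+Yb$, where $b\in\mathbb C^R$ and $a$ lies in the span of the top $p$ right singular vectors of $X$. Applying $P_S(\omega)$ gives $\|b\|\le2\|v\|$. Consequently

$$\|a\|\le K\|Xa\|\le K(1+2\|Y\|)\|v\|\le(3mK^2/\theta)\|v\| .$$

These vectors thus form a space of dimension $p+|R|$. Each nonzero one satisfies

$$\|v_Q\|\le\big(3m^{3/2}/K+2m/K^2\big)\|v\|<\|v\| .$$

The space therefore meets $\mathbb C^Q$ trivially, and $p+|R|+|Q|\le m$. Together with (8), this proves (10).

Now put $n_j=|S(K^{-4j})|$. Combining (9), (10) and the definition of $\Delta(t)$ gives

$$n_{j+1}+\frac{n_{j+1}-\Delta(t)}{t}\le n_j+\frac{|S|}{4t}.$$

With $n_*=\Delta(t)+|S|/4$, this reads $(1+1/t)(n_{j+1}-n_*)\le n_j-n_*$. Since $(1+1/t)^{2t}\ge4$, we obtain $n_{2t}\le n_*+|S|/4$.

Finally, $\ell_e^2\le\sum_i\|x^i_e\|^2$. Hence $S^-\subseteq S(\delta)$, and this set has size $n_{2t}$. ∎

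### A.4 Cancelling an arbitrary disturbance

We use the Mahler measure $M(q)=|c|\prod_j\max(1,|\lambda_j|)$ of a polynomial $q=c\prod_j(z-\lambda_j)$. It is multiplicative and satisfies $M(q)\le\|q\|\le2^{\deg q}M(q)$; see [16].

**Lemma 5.** *Let $W$ be regular, $S=S_r$ and $f\in S\setminus S^-$. There is a holomorphic map $y:\Omega\to\mathbb C^m$ with $P_S(z)y(z)=\mathbf 1_f$ and $\sup_\Omega\|y(z)\|\le K^{O(t)}$.*

*Proof.* Choose $g\to f$ with $\sum_i\|x_g^i\|^2\ge\delta^2$. Then $\max_i\|x_g^i\|\ge\delta/K$. By (5) and (7), each $x_g^i/K$ is cancellable at $f$. Write $q_e=q_{S,f,e}$.

*Step 1: each $q_e$ has norm at least $K^{-O(t)}$.*

Take $x=x^i$ with $\|x_g\|\ge\delta/K$, and put $y=\partial x/\partial w_{fg}$. By (7), $\|y_e\|\le K\|x_e\|$ for every $e$, and $\|y\|\le K$.

If $x_e=0$, then $y_e=0$, and so $\|q_e\|\ge\delta/K^2$. Otherwise set

$$y'=\frac{x_e\,y-y_e\,x}{\|x_e\|}.$$

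This vector has $y'_e=0$, degree less than $2T$, and norm at most $2\sqrt TK\le K^2$. It satisfies $P_Sy'=(x_ex_g/\|x_e\|)\mathbf 1_f$. The Mahler inequalities give $\|x_ex_g\|\ge4^{-T}\|x_e\|\|x_g\|$. Thus $\|q_e\|\ge4^{-T}\delta/K^3$.

*Step 2: at every $z\in\overline\Omega$, one of the polynomials $q_e$ or $x_g^i/K$ has modulus at least $K^{-O(t)}$.*

Suppose first that, for some $e$, every root $\lambda$ of $q_e$ is at distance at least $h$ from $z$. Since $|z|\le K^2$, each root satisfies $|z-\lambda|\ge(h/2K^2)\max(1,|\lambda|)$. Hence

$$|q_e(z)|\ge(h/4K^2)^{2T}\|q_e\|,$$

and Step 1 applies.

Otherwise $z$ is within $h$ of a root of every $q_e$. Let $\zeta$ be a grid point with $|\zeta-z|\le h$. Then $\zeta$ is a test point of $(S,w)$ for **every** free entry $w$.

Consider the Euler operator $\mathcal D=z\partial_z+\sum_ww\,\partial_w$. Since $\mathcal DP_S=P_S$, applying it to $P_Sx^i=0$ shows that $\mathcal Dx^i\in\mathcal Z_S$. By (7), its norm is at most $T+m^2K$. We can therefore write

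$$z\,\partial_zx^i_g=\sum_{l}b_{il}\,x^l_g-\sum_ww\,\partial_wx^i_g,\qquad\sum_l|b_{il}|\le\sqrt n\,(T+m^2K),$$

where the $b_{il}$ do not depend on $z$.

Put $\mu_j=\max_i|\partial_z^jx_g^i(\zeta)|$. Differentiate this identity $j<T$ times in $z$, evaluate at $\zeta$, and use (6). We get

$$|\zeta|\,\mu_{j+1}\le\big(j+\sqrt n\,(T+m^2K)+m^2K\big)\mu_j\le\tfrac12K^2\mu_j .$$

As $|\zeta|\ge\frac12K^{-2}$, it follows that $\mu_j\le K^{4j}\mu_0$.

Taylor expansion at $\zeta$ now gives two estimates. On the unit circle $|x_g^i|\le K^{7T}\mu_0$, so $\mu_0\ge K^{-7T}\delta/K$. At $z$ we have $|x_g^i(z)-x_g^i(\zeta)|\le(e^{K^4h}-1)\mu_0\le\mu_0/2$. Hence

$$\max_i|x_g^i(z)|\ge\mu_0/2\ge K^{-O(t)}.$$

*Step 3: combining the signals.*

We use the standard $\bar\partial$ construction for Bézout identities [17], which is elementary here. List the $m+n$ cancellable polynomials above as $p_a$, with witnesses $y^a$. On $\Omega$ define

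$$\varphi_a=\frac{\overline{p_a}}{\sum_b|p_b|^2},\qquad
u_{ab}(z)=\frac1\pi\int_\Omega\frac{\varphi_a(\xi)\,\bar\partial\varphi_b(\xi)}{z-\xi}\,dA(\xi),\qquad
\psi_a=\varphi_a+\sum_b(u_{ab}-u_{ba})p_b .$$

The functions $p_a$, $p_a'$ and $y^a$ are bounded by $K^{O(t)}$ on $\overline\Omega$. By Step 2, so are $\varphi_a$ and $\bar\partial\varphi_a$. Since $\int_\Omega|z-\xi|^{-1}dA(\xi)=O(K^2)$, so are $u_{ab}$ and $\psi_a$.

We have $\sum_ap_a\varphi_a=1$ and $\bar\partial u_{ab}=\varphi_a\bar\partial\varphi_b$. Hence $\sum_ap_a\psi_a=1$, and

$$\bar\partial\psi_a=\bar\partial\varphi_a+\varphi_a\,\bar\partial\Big(\sum_bp_b\varphi_b\Big)-\Big(\sum_bp_b\varphi_b\Big)\bar\partial\varphi_a=0 .$$

The map $\sum_a\psi_ay^a$ has the required properties. ∎

### A.5 Proof of the main result

**Theorem 1 (Arbitrary patterns).** *Let $W$ be $\beta$-random, $\tau>1$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon$, for every integer $1\le t\le m$, at most $2\Delta(t)$ energies exceed*

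$$\exp\Big[C\,t\log m\Big(\log^2m+\log\frac{\tau\beta}{\varepsilon\sigma}\Big)\Big].$$

*Here $C$ is an absolute constant, and the bound is read as $\infty$ if $\sigma=0$.*

*Proof.* Let $K_0=m^{C_0\log m}\beta/\varepsilon$, with $C_0$ a sufficiently large constant. By Lemma 3 and a union bound, with probability at least $1-\varepsilon$, the matrix $W$ is regular for all $t\le m$ and all $K=2^jK_0$ with $j\ge0$. Assume this and $\sigma>0$. Fix $t$, and take the least such $K$ with $K\ge1/\sigma$.

By Lemma 4, $|S_r|\le2\Delta(t)+2^{-r}m$. Since $\Delta(t)$ is an integer, the set $S_*=S_{r_*}$ has at most $2\Delta(t)$ elements.

We first show that every $f\in U\setminus S_*$ has a holomorphic solution on $\Omega$ of

$$P_U(z)\,y^f(z)=\mathbf 1_f,\qquad\sup_\Omega\|y^f(z)\|\le B=K^{O(t\log m)}. \tag{11}$$

Use induction on the index $r$ for which $f\in S_r\setminus S_{r+1}$. The solution $y$ from Lemma 5 satisfies

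$$P_Uy=\mathbf 1_f+\sum_{g\in U\setminus S_r}\chi_g\mathbf 1_g,$$

where the $\chi_g$ are holomorphic and bounded by $K^{O(t)}$. Set $y^f=y-\sum_g\chi_gy^g$. Each of the $r_*$ rounds multiplies the bound by at most $K^{O(t)}$. This proves (11), and we may take $B\ge1$.

Choose a positive integer $a=O(t\log m)$ with $K^a\ge4\sqrt m\,B$, and put $L=2a+1$. The Laurent coefficients $y_j$ of $y^f$ satisfy $\|y_j\|\le BK^{-2|j|}$. By (11),

$$y_{j-1}-Wy_j=[j=0]\,\mathbf 1_f+Hu_j,\qquad\|u_j\|\le2B,$$

where $[j=0]$ is $1$ if $j=0$ and $0$ otherwise. Multiply by $W^{j+a}$ and sum over $|j|\le a$. The left side telescopes, giving

$$W^a\mathbf 1_f=-\sum_{|j|\le a}W^{j+a}Hu_j+y_{-a-1}-W^{2a+1}y_a. \tag{12}$$

Let $v$ be a real unit vector orthogonal to $W^a\mathbf 1_g$ for all $g\in S_*$, and put $s=\|C_L^{\mathsf T}v\|$. The coordinates of $(W^{\mathsf T})^av$ vanish on $S_*$. They have modulus at most $s$ outside $U$, and they are bounded through (12) on $U\setminus S_*$. Thus

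$$\|(W^{\mathsf T})^av\|\le2B\sqrt{mL}\,s+2\sqrt m\,BK^{-2a}.$$

Since $\sigma\ge1/K$, every vector $p$ satisfies $\|p\|\le K(\|W^{\mathsf T}p\|+\|H^{\mathsf T}p\|)$. Apply this to $p=(W^{\mathsf T})^jv$ for $j=0,\dots,a-1$. We obtain

$$1\le K^a\big(\|(W^{\mathsf T})^av\|+as\big)\le K^a\big(2B\sqrt{mL}+a\big)s+\tfrac12 .$$

Hence $s\ge K^{-O(t\log m)}$ on the unit sphere of a subspace of codimension at most $2\Delta(t)$. All but $2\Delta(t)$ of the values $s_1(C_L),\dots,s_m(C_L)$ are therefore at least this large. By Lemma 1(b), the corresponding energies are at most $(\tau K)^{O(t\log m)}$. Finally, $K\le\max(K_0,2/\sigma)$ and $\sigma\le\sqrt2$, which gives the stated bound. ∎

**Theorem 2 (Switchboard dynamics).** *Consider (1) on any directed network with $m\ge3$ edges, with an admissible driver set and $\|W\|\le1<\tau$.*

*(a) For every $W$ and every integer $t\ge0$, at least $\Delta(t)$ energies are at least $2(\tau-1)(2\tau-1)^{2t+2}$. Moreover, $\mathcal E_{\max}\ge2(\tau-1)(2\tau-1)^{2\Phi}$.*

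*(b) Let $W$ be $\beta$-random, let $0<\varepsilon<1$, and let $\Lambda$ be as in (3). With probability at least $1-\varepsilon$, for every integer $1\le t\le m$, at most $2\Delta(t)$ energies exceed $e^{Ct\Lambda}$. On this event, $\mathcal E_{\max}\le e^{C(\Phi+1)\Lambda}$.*

*Proof.* We first check that $\Phi\le m$. Suppose that $A\subseteq V\setminus D$ has $\operatorname{in}(A)=0<\operatorname{vol}(A)$. No vertex of $A$ is divergent, so summing degrees shows that no edge leaves $A$ and that $d_v^+=d_v^-$ throughout $A$. Then $A$ contains a balanced component, contrary to admissibility.

The first assertion of (a) follows from Lemmas 1(a) and 2. For the second, take $t=\lceil\Phi\rceil-1$ if $\Phi>0$, and use Lemma 1(a) with $L=0$ if $\Phi=0$.

For (b), it remains to bound $\sigma$. At each vertex $v\notin D$ with $d_v^+>0$, fix a $d_v^+\times d_v^+$ submatrix of $M_v$. This is possible because $v$ is not divergent. Almost surely these submatrices are invertible.

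By Cramer's rule, each entry of an inverse is either zero or of the form $1/(w-w_0)$, where $w$ is one entry of the submatrix and $w_0$ depends only on the others. Its modulus exceeds $4\beta m^2/\varepsilon$ with probability at most $\varepsilon/(2m^2)$. There are at most $m^2$ such entries. With probability at least $1-\varepsilon/2$, all the inverses therefore have norm at most $4\beta m^3/\varepsilon$.

Different vertices have disjoint sets of inbound edges and disjoint sets of outbound edges. These inverses, together with the identity on the driven edges, thus form a right inverse of $[W\ H]$ of norm at most $4\beta m^3/\varepsilon$. So $\sigma\ge\varepsilon/(4\beta m^3)$.

Apply Theorem 1 with $\varepsilon/2$, enlarging $C$. For the last assertion, take $t=\max(1,\lceil\Phi\rceil)$, for which $\Delta(t)=0$. ∎

## B. Applications

### B.1 Random orientations

**Theorem 3.** *Consider a simple graph with $m\ge3$ edges in which every vertex set $A$ spans at most $\kappa|A|$ edges. Orient its edges by independent fair coins. With probability at least $1-1/m$, every admissible driver set has $\Phi\le C_\kappa\log m$, where $C_\kappa$ depends only on $\kappa$.*

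*Proof.* Suppose $\Phi>t+1$. Both $\operatorname{vol}$ and $\operatorname{in}$ are additive over the components of an induced subgraph, so some connected set $A\subseteq V\setminus D$ attains $\Phi$. Let it have $a$ internal edges and $b$ boundary edges.

As $A$ has no divergent vertex, at most $\operatorname{in}(A)$ edges leave it. Thus $\operatorname{vol}(A)\le a+\operatorname{in}(A)$ and $b\le2\operatorname{in}(A)$. Since $\operatorname{in}(A)\ge1$, we get $a>t$ and $b<2a/t$.

At most $\binom{a+b}{b}$ connected sets with these parameters contain a given vertex. Indeed, a search from that vertex recovers the set if it is told, for each edge it examines, whether the edge is internal.

By Turán's theorem, each such set contains an independent set of at least $a/(\kappa(2\kappa+1))$ vertices. These vertices are divergent independently, each with probability at least $1/4$. The set therefore has no divergent vertex with probability at most $e^{-2ca}$, where $c=c(\kappa)>0$.

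For $t$ large in terms of $\kappa$, we have $\sum_{b<2a/t}\binom{a+b}{b}\le e^{ca}$. There are at most $2m$ starting vertices, so the total probability is at most $2m\sum_{a>t}e^{-ca}$. This is at most $1/m$ when $t$ is a sufficiently large multiple of $\log m$. ∎

### B.2 Greedy selection of driver nodes

**Theorem 4.** *Let $1\le t\le m$ be an integer. Suppose that a driver set $D^*$ and some $W$ with $\|W\|\le1<\tau$ give $\mathcal E_{\max}\le2(\tau-1)(2\tau-1)^{2t}$. Then the algorithm of Section 5 returns an admissible set $D$ with $|D|\le(1+\log m)|D^*|$ and $\Phi\le t$.*

*Proof.* Write $\Delta_D$ for $\Delta(t)$ with driver set $D$. The rows of $M_v$ are dependent at a divergent vertex, so finite energy forces $D^*$ to contain the set $D_0$ of divergent vertices. Lemmas 1(a) and 2 give $\Delta_{D^*}=0$.

The function $A\mapsto\operatorname{vol}(A)-t\operatorname{in}(A)$ is supermodular. Taking the union and intersection of maximizing sets gives

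$$\Delta_{D_1}+\Delta_{D_2}\le\Delta_{D_1\cap D_2}+\Delta_{D_1\cup D_2}.$$

Also, $\Delta_D$ is an integer in $[0,m]$ and does not increase as $D$ grows.

The usual greedy covering argument [18] now applies. Let $s=|D^*\setminus D_0|$. If $s=0$, no step is needed. Otherwise some vertex of $D^*\setminus D_0$ reduces the current $\Delta_D$ by at least $\Delta_D/s$. The algorithm therefore stops within $\lceil s\log m\rceil\le(1+\log m)s$ steps.

At the end $\Delta_D=0$. Hence $\Phi\le t$, and every balanced component contains a driver. ∎
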